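# How Many Intuitions Must Be Seen Together? Exact Limits of Learning in Causal Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Causal Markov Game, each agent acts after perceiving a private intuition that is confounded with rewards and transitions. An equilibrium can be learned if all $n$ intuitions are logged together, while the known method that logs only one relies on identification assumptions. We ask what can be learned, with unlimited data and no such assumptions, when each experiment may read any $k$ of the $n$ intuitions. We determine the minimax exploitability exactly as $k/n\to\alpha>0$. With two actions, horizon $H$ and subexponentially many states, it is $\frac H2\big(1-\sqrt{\alpha(2-\alpha)}\big)$. With $q\ge3$ actions, the curve is an elliptic arc up to $\alpha=2/q$ and a straight line afterwards. With $2^n$ or more states, the answer is an explicit iteration of the same curve. In particular, vanishing exploitability requires $k=n-o(n)$, although an optimal learner can evaluate policies that use far more intuitions than any of its experiments.

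## 1 Introduction

A Causal Markov Game (CMG) [Maiti and Bareinboim, 2026] models agents whose first impulses carry information about hidden causes of the outcome. Each agent perceives its natural action, or *intuition*, and then decides what to execute. A Causal Nash Equilibrium (CNE) is a profile of such counterfactual policies from which nobody gains by deviating.

Maiti and Bareinboim give two tabular learners. CNash-VI-FO logs every intuition at every step and finds an approximate CNE. CNash-VI-NO treats two agents, explores with actions that ignore the intuitions, and logs the intuition of one agent. It assumes that the missing part of the model can be identified and consistently labeled.

Between these cases lies a question of experimental design. An agent that is simply assigned an action reveals nothing about what it would have done, so its intuition must be elicited separately. Suppose this can be done for only $k$ agents at a time, with the group changing freely between rounds. Every intuition is then studied, but never all together. How close to equilibrium can the learner get?

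**Example 1.1 (Contrarian Crowd).** Each of $n$ traders has an independent, fair, binary intuition, and $n$ is large. In environment $M_1$, a trader is paid 1 for defying its intuition and 0 otherwise. Environment $M_2$ adds a tipping point: if more than a fraction $\theta$ of the traders defy, the payments are reversed.

The learner reads 40% of the intuitions in each round and sees all payments. It can reliably produce 70% defiance, by directing the traders it reads and guessing for the rest. The limit of its knowledge is nevertheless 90%. If $\theta=0.91$, the two payment rules can be altered with vanishing probability so that they generate *exactly* the same data (Lem. B.2). If $\theta=0.89$, this is impossible (Lem. 3.2). □

We show that thresholds of this kind govern equilibrium learning in general CMGs. Our contributions are as follows.

1. We define *width-$k$ learners* and compute their limiting minimax exploitability, for every number of actions and every horizon, both for subexponential and for large state spaces (Thm. 2.3).
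2. We give a learner that attains these limits for arbitrarily correlated intuitions, without identification assumptions (Sec. 3).
3. We prove matching lower bounds against adaptive learners that see all rewards and also have unlimited observational data (Prop. 2.5).

### 1.1 Preliminaries

**Notation.** There are $n$ agents, each with action set $\mathbb Z_q$, where $q\ge2$. The horizon is $H$. The state set $\mathcal S$ has size $S$, and the initial state is fixed. Logarithms are natural.

**Causal Markov Games.** By Lemma B.3 of Maiti and Bareinboim [2026], play in a CMG is described by one *stage model* $(\rho,\mathsf P)$ for each stage $t$ and state $s$. The intuition vector $\mathbf X'\in\mathbb Z_q^n$ is drawn afresh from $\rho$. If the agents execute $\mathbf x$, the outcome $O=(\mathbf Y_t,S_{t+1})\in[0,1]^n\times\mathcal S$ is drawn from $\mathsf P(\cdot\mid\mathbf X',\mathbf x)$. Conversely, every collection of stage models comes from a CMG, since the shared latent variable can perform both draws.

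**Policies.** A counterfactual policy of agent $i$ is a family of rules $\pi_{i,t}(\cdot\mid s,x_i')$. Let $W_i^\pi$ be the expected total reward of agent $i$ under a product profile $\pi$. The *exploitability* of $\pi$ in a CMG $\mathcal M$ is

$$\mathrm{Gap}_{\mathcal M}(\pi)=\max_i\max_{\pi_i'}\Big(W_i^{(\pi_i',\pi_{-i})}-W_i^\pi\Big).$$

Thus $\pi$ is an $\epsilon$-approximate CNE exactly when its gap is at most $\epsilon$.

### 1.2 Related Work

The closest results are Theorems 3.2 and 3.3 of Maiti and Bareinboim [2026]. They cover $k=n$, and $(n,k)=(2,1)$ under identification assumptions. We know of no earlier minimax result for intermediate $k$. Experiments that condition on intuition go back to Bareinboim et al. [2015]. Shpitser and Pearl [2009] study identification of the corresponding counterfactuals for several treatments, and Zhang et al. [2022] bound counterfactuals that are not identified.

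The main idea behind our evaluation lemma comes from quantum query complexity. Van Dam [1998] recovers a fraction $\frac12+\sqrt{\beta(1-\beta)}$ of $n$ bits with $\beta n\le n/2$ queries, and the output probabilities of such an algorithm have degree at most $2\beta n$ [Beals et al., 2001]. For $q=2$ our curve is his, with $\alpha=2\beta$, and Lem. 3.2 is a product-form version of his truncation argument. Our learner is classical.

The lower bound uses the duality between polynomial approximation and bounded indistinguishability [Bogdanov et al., 2016, 2019], together with symmetrization [Minsky and Papert, 1969]. Lem. B.1 is a restricted-range inequality in the tradition of Lachance et al. [1979] and Mhaskar and Saff [1985]. Its substitution was suggested by the complex geodesics of the $\ell_1$ ball [Gentili, 1987]. The same arc describes extreme roots of Krawtchouk polynomials; see Kirshner and Samorodnitsky [2019] for $q=2$.

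The planning step uses trembles in the sense of Selten [1975], and the principle that few players can influence a coarse public signal [Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000].

## 2 Experiments of Bounded Width

This section defines the learning problem and states the main theorem.

**Definition 2.1 (Width-$k$ Learner).** A *width-$k$ learner* runs a finite number of episodes and then outputs a product counterfactual profile $\hat\pi$. At each stage it chooses one of two options, using its whole history and private randomness.

1. *Experiment.* It selects the joint action and sees all rewards and the next state. It may read at most $k$ current intuitions, chosen adaptively, before or after acting.
2. *Observe.* It lets all agents execute their intuitions, and sees all actions, all rewards and the next state. □

In an experiment, an agent whose action uses its intuition counts as read. The information available from experiments consists of the *$k$-marginals*

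$$m_{T,\mathbf x}(\mathbf z,\cdot)=\sum_{\mathbf x':\,\mathbf x'_T=\mathbf z}\rho(\mathbf x')\,\mathsf P(\cdot\mid\mathbf x',\mathbf x),\qquad |T|\le k .$$

Width $0$ gives the interventional Markov game. The exploration phase of CNash-VI-NO has width $1$, and CNash-VI-FO has width $n$.

**Definition 2.2 (Minimax Exploitability).** For fixed $q$ and $H$, let

$$\mathcal E(n,k,S)=\inf_{\text{width-}k\text{ learners}}\ \sup_{\mathcal M}\ \mathbb E\big[\mathrm{Gap}_{\mathcal M}(\hat\pi)\big],$$

where $\mathcal M$ ranges over CMGs with $n$ agents and at most $S$ states. The infimum places no bound on the number of episodes. □

The answer is expressed through the *precision curve*

$$p(\alpha)=\begin{cases}\Big(\sqrt{\tfrac1q\big(1-\tfrac\alpha2\big)}+\sqrt{\big(1-\tfrac1q\big)\tfrac\alpha2}\Big)^2,&0\le\alpha\le 2/q,\\[6pt] 1-\big(1-\tfrac2q\big)(1-\alpha),&2/q\le\alpha\le1,\\[3pt] 1,&\alpha\ge1.\end{cases}\tag{1}$$

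It is concave and rises from $1/q$ to $1$. For $q=2$ and $\alpha\le 1$ it equals $\frac12\big(1+\sqrt{\alpha(2-\alpha)}\big)$, which gives $p(0.4)=0.9$ in Ex. 1.1. Define also

$$a_0(\alpha)=1,\qquad a_t(\alpha)=a_{t-1}(\alpha)\;p\!\left(\frac{\alpha}{a_{t-1}(\alpha)}\right).\tag{2}$$

**Theorem 2.3 (Exact minimax exploitability).** *Fix $q\ge2$, $H\ge1$ and $\alpha\in(0,1]$. Let $n\to\infty$ with $k/n\to\alpha$.*

1. *If $\log S=o(n)$, then $\mathcal E(n,k,S)\to H\big(1-p(\alpha)\big)$.*
2. *If $S\ge2^n$, then $\mathcal E(n,k,S)\to\sum_{t=1}^H\big(1-a_t(\alpha)\big)$.*

The two limits agree for $H=1$. For longer horizons they differ because a large state can record which agents have made a mistake and deny them later rewards. Since $a_t(\alpha)$ decreases to $\alpha$, the per-stage value of the second limit tends to $1-\alpha$ as $H$ grows.

**Corollary 2.4.** *For any sequence of state counts, $\mathcal E(n,k,S)\to0$ if and only if $k=n-o(n)$. If $H=1$ and $k=o(n)$, then $\mathcal E(n,k,S)\to1-1/q$, which uniformly random play guarantees without any data.*

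The lower half of Thm. 2.3 holds in the following stronger form.

**Proposition 2.5 (Lower bounds).** *Let $k/n\to\alpha\in(0,1]$. There are priors on CMGs, with independent uniform intuitions and rewards in $\{0,1\}$, under which every width-$k$ learner has an expected deviation gain, averaged over the agents, of at least*

1. *$H(1-p(\alpha))-o(1)$, using one state;*
2. *$\sum_{t=1}^H(1-a_t(\alpha))-o(1)$, using $2^n$ states.*

*The error terms do not depend on the learner.*

Appendix B proves this by hiding a tipping point just above $p(\alpha)$. Sec. 3 supplies the matching upper bounds.

## 3 Learning with Bounded Width

We first find a class of policies that can be evaluated from $k$-marginals (Sec. 3.1). We then show that this class contains a profile attaining the limits of Thm. 2.3 (Sec. 3.2).

### 3.1 Evaluating Trembling Policies

**Definition 3.1 (Trembling Profile).** Let $\sigma$ be a product counterfactual profile, and let $\gamma_{i,t}(s)\in[0,1]$ be *shares*. In the *trembling profile* $\sigma^\gamma$, agent $i$ draws an intended action from $\sigma_{i,t}(\cdot\mid s,x_i')$. It executes that action with probability $p(\gamma_{i,t}(s))$, and otherwise executes one of the other $q-1$ actions uniformly. Agents randomize independently. The *load* of the profile is $\max_{t,s}\sum_i\gamma_{i,t}(s)$. □

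Share $0$ gives uniform play, and share $1$ gives the intended rule. A unilateral deviation from a trembling profile is therefore again a trembling profile, with load larger by at most $1$.

**Lemma 3.2 (Evaluation).** *Consider two stage models with a common finite outcome set. Suppose their marginals $m_{T,\mathbf x}$ are within $D$ in $\ell_1$ for all $\mathbf x$ and all $|T|=k$. Under any trembling rules with $\sum_i\gamma_i\le k-\Lambda$, where $\Lambda\ge0$, the two outcome laws are within total variation distance*

$$4e^{-\Lambda^2/(4n)}+(4q)^nD .$$

The proof is in Appendix C.1. All $n$ agents may use their intuitions in such a profile, so in general no width-$k$ experiment can run it. Its outcome law is instead approximated by a signed combination of experiments.

### 3.2 Allocating the Shares

It remains to divide the load among the agents. With few states, nearly equal shares suffice, with extra shares for the few agents that influence the transition. With many states, an agent's share is roughly proportional to the probability, given the current state, that it has not yet trembled.

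**Proposition 3.3 (Planning).** *Let $0<\alpha_0<\alpha_1\le1$ and $\delta=\alpha_1-\alpha_0$. In every CMG, each of the following bounds is met by some trembling profile of load at most $\alpha_1n$:*

$$\mathrm{Gap}\le H\big(1-p(\alpha_0)\big)+\frac{H^2}{\delta}\sqrt{\frac{q\log(2S)}{2n}},\tag{3}$$

$$\mathrm{Gap}\le\sum_{t=1}^H\big(1-a_t(\alpha_0)\big)+\frac{H^3}{\delta\sqrt n}.\tag{4}$$

**Algorithm 1 (Fit and Tremble).** The parameters are $\alpha_0<\alpha_1$ and an episode count $K$.

- *Phase 1: Exploration.* At each stage of $K$ episodes, read a uniformly random set of $k$ intuitions and execute an independent uniform joint action. Replace each observed reward by a Bernoulli variable with that mean.
- *Phase 2: Fitting.* For each $(t,s)$, choose a stage model with outcomes in $\{0,1\}^n\times\mathcal S$ that minimizes the largest $\ell_1$ distance between its $k$-marginals and the empirical ones. Use arbitrary empirical laws in empty cells.
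- *Phase 3: Planning.* Apply Prop. 3.3 to the fitted CMG, and return the profile with the smaller bound.

The fitted model may be far from the truth, even with infinite data. Lem. 3.2 shows that it is still accurate on the returned profile and on all unilateral deviations from it.

**Theorem 3.4 (Guarantee of Fit and Tremble).** *Let $k/n\to\alpha$ and $0<\alpha_0<\alpha_1<\alpha$. There is $K=K(n,q,H,S)$ such that, uniformly over CMGs, the output of Algorithm 1 has expected gap at most the smaller of the bounds (3) and (4), plus $o(1)$.*

Both results are proved in Appendix C.

## 4 Numerical Values

Table 1 evaluates the limit in Thm. 2.3(1). For comparison, it gives the error rate $(1-\alpha)(1-1/q)$ obtained by reading a fraction $\alpha$ of the intuitions and guessing the rest.

| $\alpha$ | $q=2$, minimax | $q=2$, guessing | $q=3$, minimax | $q=3$, guessing |
|---|---|---|---|---|
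| 0.2 | 0.200 | 0.400 | 0.350 | 0.533 |
| 0.4 | 0.100 | 0.300 | 0.223 | 0.400 |
| 0.9 | 0.0025 | 0.050 | 0.033 | 0.067 |

Table 1: Limiting exploitability per stage with subexponentially many states.

For $q=2$, $\alpha=0.4$ and $H=3$, the limit is $0.3$ with few states and about $0.51$ with $2^n$ states.

## 5 Conclusions

The number of intuitions that can be read together limits how well a CNE can be learned, however much data is collected. We have computed this limit for large populations.

The results concern information only. Our episode count is at least exponential in $n$, and the planner uses a fixed-point theorem. For $S=2^{cn}$ with $0<c<1$, the two formulas of Thm. 2.3 are lower and upper bounds, and we have not determined the exact value.

# Supplementary Material

## A The Precision Curve

On $[0,2/q]$, expanding (1) gives

$$p(\alpha)=\frac1q+\frac{q-2}{2q}\,\alpha+\frac1q\sqrt{(q-1)\alpha(2-\alpha)} .$$

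This function is concave and strictly increasing. At $2/q$ it has value $1-(1-2/q)^2$ and slope $1-2/q$, so the middle piece of (1) is its tangent. Hence $p$ is continuous, concave and nondecreasing on $[0,\infty)$, and $\alpha<p(\alpha)<1$ for $\alpha<1$.

Put $\varphi_\alpha(a)=a\,p(\alpha/a)$ and $\varphi_\alpha(0)=0$. As the perspective of a concave function, $\varphi_\alpha$ is concave. It is nonnegative on $[0,\infty)$, and hence nondecreasing. It is also jointly continuous in $(a,\alpha)$, since $\varphi_\alpha(a)\le a$.

It follows that $a_t(\alpha)=\varphi_\alpha(a_{t-1}(\alpha))$ is continuous in $\alpha$. For $0<\alpha<1$, induction gives $\alpha<a_t<a_{t-1}$. The limit $a$ of this sequence satisfies $p(\alpha/a)=1$, so $a=\alpha$.

## B Proofs for Section 2

For given $N$, write $\mu_w=\binom Nw q^{-w}(1-1/q)^{N-w}$. Write $(w)_j$ for the falling factorial.

### B.1 A Restricted-Range Inequality

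**Lemma B.1.** *Let $1\le\ell<N$, $\bar p=p(\ell/N)$ and $\Delta>0$. For every real polynomial $g$ of degree at most $\ell$ and every integer $w$ with $\bar pN+\Delta\le w\le N$,*

$$\mu_w|g(w)|\le e^{-\Delta^2/N}\sum_{v=0}^N\mu_v|g(v)| .$$

*Proof.* We may assume that the sum on the right equals $1$. Set

$$G(U,V)=\sum_v\mu_v\,g(v)\,U^vV^{N-v}.$$

Then $|G|\le1$ whenever $|U|,|V|\le1$. The identity

$$\sum_v\mu_v(v)_jU^vV^{N-v}=(N)_j\Big(\frac Uq\Big)^j\Big(\frac{U+(q-1)V}{q}\Big)^{N-j}$$

shows that $(U+(q-1)V)^{N-\ell}$ divides $G$.

*An analytic disc.* Let $\alpha=\ell/N$ and $\beta=\min(\alpha/2,1/q)$, so that $0<\beta<1/2$. Put

$$A_1=\sqrt{\tfrac{1-\beta}q},\quad B_1=\sqrt{\beta\big(1-\tfrac1q\big)},\quad A_2=\sqrt{(1-\beta)\big(1-\tfrac1q\big)},\quad B_2=\sqrt{\tfrac\beta q}.$$

Then $A_1\ge B_1$, $A_2>B_2$ and $A_1B_1=A_2B_2$. Moreover $\omega:=(A_2-B_2)^2=1-p(2\beta)$. Define

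$$U(z)=\frac{B_1+A_1z}{A_1+B_1z},\qquad V(z)=\frac{A_2z-B_2}{A_2-B_2z}.$$

Both are automorphisms of the unit disc, except that $U\equiv1$ when $\beta=1/q$. Direct substitution gives $U(0)+(q-1)V(0)=0$. Thus $G(U(z),V(z))$ vanishes to order at least $N-\ell$ at $0$, and the Schwarz lemma gives

$$|G(U(z),V(z))|\le|z|^{N(1-\alpha)}\qquad(|z|<1).\tag{5}$$

*Comparing moduli.* We claim that if $|z|<1$ and $|U(z)|\ge|V(z)|$, then

$$|z|^{2(1-\alpha)}\le\bar p\,|U(z)|^2+(1-\bar p)\,|V(z)|^2.\tag{6}$$

Let $x=|z|^2$, $s_1=|A_1+B_1z|^2$ and $s_2=|A_2-B_2z|^2$. The cross terms cancel, so

$$s_1+s_2=1-\beta+\beta x\le1,\qquad s_1|U|^2+s_2|V|^2=\beta+(1-\beta)x .$$

Since $s_2\ge\omega$, we have $s_2/(s_1+s_2)\ge\omega$. Together with $|U|\ge|V|$, this gives the first inequality in

$$(1-\omega)|U|^2+\omega|V|^2\ \ge\ \frac{\beta+(1-\beta)x}{1-\beta+\beta x}\ \ge\ x^{1-2\beta}.\tag{7}$$

For the second, let $f(x)$ be the logarithm of the fraction. Then $f(1)=0$ and

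$$xf'(x)=\frac{(1-2\beta)x}{x+\beta(1-\beta)(1-x)^2}\le1-2\beta,$$

so $f(x)\ge(1-2\beta)\log x$ on $(0,1]$.

If $\alpha\le2/q$, then (7) is (6). Otherwise $U\equiv1$ and $\omega=(1-2/q)^2$. Raise (7) to the power $\theta=(1-\alpha)/(1-2/q)\in(0,1)$. Bernoulli's inequality gives $x^{1-\alpha}\le1-\theta\omega(1-|V|^2)$. This is (6), because $\theta\omega=1-\bar p$.

*Extracting a coefficient.* Let $|\zeta|>1$. On the unit circle, $|U|=1<|\zeta V|$. By Rouché's theorem, $U(z)=\zeta V(z)$ for some $|z|<1$. The functions $U$ and $V$ have no common zero, so $V(z)\ne0$. Homogeneity of $G$, (5) and (6) now give

$$|G(\zeta,1)|^2\le\big(\bar p\,|\zeta|^2+1-\bar p\big)^N .$$

Apply Cauchy's estimate on the circle $|\zeta|^2=e^\lambda$, followed by Hoeffding's lemma:

$$\big(\mu_wg(w)\big)^2\le e^{-\lambda w}\big(\bar pe^\lambda+1-\bar p\big)^N\le e^{-\lambda\Delta+N\lambda^2/8}.$$

Taking $\lambda=4\Delta/N$ finishes the proof. □

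### B.2 An Invisible Region

From now on, $n$ is large and

$$\ell=k+1,\qquad J=\lceil n^{3/4}\rceil,\qquad\varepsilon=e^{-\sqrt n},\qquad h_N=\lceil Np(\ell/N)\rceil+J\quad(1\le N\le n).$$

For $d\in\mathbb Z_q^N$, let the *weight* $|d|$ be the number of coordinates equal to $1$. Call $d$ *low* if $|d|<h_N$, and *high* otherwise.

**Lemma B.2.** *Let $\mathcal F$ be a finite family of maps from $\mathbb Z_q^N$ to a finite set, all of which agree on low vectors. There are probability kernels $\mathsf K_\Phi(\cdot\mid d)$, for $\Phi\in\mathcal F$, such that:*

1. *$\mathsf K_\Phi(\Phi(d)\mid d)\ge1-4n|\mathcal F|\varepsilon$ for every $d$;*
2. *if $f$ depends on at most $k$ coordinates, then $\sum_df(d)\mathsf K_\Phi(\cdot\mid d)$ does not depend on $\Phi$;*
3. *$\mathsf K_\Phi(\cdot\mid\mathbf 0)$ does not depend on $\Phi$.*

*Proof.* If no vector is high, use the maps themselves. Otherwise $h_N\le N$, which forces $\ell<N$.

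*Interpolation.* Let $g$ have degree at most $\ell$. By Lem. B.1, each high weight carries at most a fraction $\varepsilon$ of $\sum_v\mu_v|g(v)|$. Since $n\varepsilon\le1/2$, every high weight $w$ satisfies

$$\mu_w|g(w)|\le2\varepsilon\sum_{v<h_N}\mu_v|g(v)| .$$

By the Hahn–Banach theorem, there are coefficients $|c_{w,v}|\le2\varepsilon$, independent of $g$, with

$$\mu_wg(w)=\sum_{v<h_N}c_{w,v}\,\mu_v\,g(v).\tag{8}$$

Apply this identity to $v\,g(v)$ and replace $c_{w,v}$ by $c_{w,v}\,v/w$. Then (8) holds for all $g$ of degree at most $k$, with $|c_{w,v}|\le2\varepsilon$ and $c_{w,0}=0$.

*Lifting to vectors.* For $w>|d|$, let $R_w(d,\cdot)$ be the law of the vector obtained from $d$ by setting $w-|d|$ uniformly chosen non-one coordinates to $1$. For low $d$ and high $e$, put

$$C(d,e)=c_{|e|,|d|}\,R_{|e|}(d,e).$$

Then $\sum_e|C(d,e)|\le2n\varepsilon$. We claim that if $f$ depends on at most $k$ coordinates and $e$ is high, then

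$$f(e)=\sum_{d\text{ low}}f(d)\,C(d,e).\tag{9}$$

Let $w=|e|$. For $0\le v\le w$, keep a uniformly random set of $v$ ones of $e$, and replace its other ones by independent uniform non-one symbols. Let $g(v)$ be the mean of $f$ on the result. The probability that $j$ specified ones are kept and $j'$ others are replaced is $(v)_j(w-v)_{j'}/(w)_{j+j'}$. Hence $g$ is a polynomial of degree at most $k$, and $g(w)=f(e)$.

If $d$ is uniform among vectors of weight $v$, then $R_w$ maps it to a uniform vector of weight $w$. The procedure just described is the conditional law of $d$ given that image. Bayes' rule therefore gives

$$\sum_{|d|=v}f(d)R_w(d,e)=\frac{\mu_v\,g(v)}{\mu_w}.$$

Multiplying by $c_{w,v}$, summing over $v$ and using (8) proves (9).

*The kernels.* For high $d$, let $\mathsf K_\Phi(\cdot\mid d)=\delta_{\Phi(d)}$. For low $d$, let

$$\mathsf K_\Phi(\cdot\mid d)=(1-\kappa(d))\,\delta_{\Phi(d)}+\sum_{e\text{ high}}\Big[|C(d,e)|\sum_{\Psi\in\mathcal F}\delta_{\Psi(e)}-C(d,e)\,\delta_{\Phi(e)}\Big],$$

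where $\kappa(d)=\sum_e\big(|\mathcal F||C(d,e)|-C(d,e)\big)\le4n|\mathcal F|\varepsilon$. We may assume this bound is below $1$, since otherwise one constant kernel satisfies the lemma.

Each bracket is a nonnegative measure, so $\mathsf K_\Phi$ is a probability kernel and satisfies (1). The part of $\sum_df(d)\mathsf K_\Phi(\cdot\mid d)$ that could depend on $\Phi$ is

$$\sum_{e\text{ high}}\Big[f(e)-\sum_{d\text{ low}}f(d)C(d,e)\Big]\delta_{\Phi(e)},$$

which vanishes by (9). This proves (2). Property (3) follows from $c_{w,0}=0$. □

### B.3 Proof of Proposition 2.5

*Construction.* Intuitions are independent and uniform. At each stage, a set $L$ of $N$ agents is *live*. Their *offsets* are $d_i=x_i-x_i'\in\mathbb Z_q$. For $\tau\in\mathbb Z_q$ and $j\in\{0,\dots,J-1\}$, define

$$\Phi_{\tau,j}(d)=\begin{cases}\{i\in L:d_i=1\},&|d|<h_N+j,\\ \{i\in L:d_i=\tau\},&|d|\ge h_N+j.\end{cases}$$

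These maps agree on low vectors. Lem. B.2 supplies kernels $\mathsf K_{\tau,j}$ that follow them except with probability $\kappa=4nqJ\varepsilon=o(1)$.

The prior draws the parameters $(\tau_t,j_t)$ uniformly and independently for $t=1,\dots,H$. They stay fixed across episodes. At stage $t$, a set of *winners* is drawn from $\mathsf K_{\tau_t,j_t}(\cdot\mid d)$. Winners receive $1$ and all other agents receive $0$. There are no winners if $L$ is empty. We use two versions of this game.

- In the *repeated game*, every agent is always live, so there is one state.
- In the *elimination game*, the state is $L$. All agents start live, and the next state is the set of winners.

*The data carry no information.* For fixed $\mathbf x$, the offset vector is uniform, and reading an intuition reveals at most one of its coordinates. By Lem. B.2(2), the $k$-marginals do not depend on the parameters.

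Given the past, the probability of any record of an experiment is $m_{T,\mathbf x}(\mathbf z,o)$ times a factor determined by the learner. Here $T$ is the set eventually read, so this also covers adaptive reading. An observational stage has $d=\mathbf 0$ and is covered by Lem. B.2(3).

The learner's output is therefore independent of the parameters. It suffices to bound the gain for a fixed product profile $\pi$, with all expectations including the prior.

*The profile earns little.* The pair $(\tau_t,j_t)$ is independent of the live set and the offsets at stage $t$. Condition on the live set, the offsets and $j_t$. If $|d|<h_N+j_t$, then $\Phi$ selects at most $Np(\ell/N)+2J$ winners. Otherwise, averaging over $\tau_t$, it selects $N/q\le Np(\ell/N)$ winners.

Let $b_t$ be the expected fraction of all $n$ agents that win at stage $t$, and let $b_0=1$. In the repeated game, $b_t\le p(\alpha)+o(1)$. In the elimination game, Jensen's inequality gives

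$$b_t\le\varphi_{\ell/n}(b_{t-1})+2J/n+\kappa .$$

By Appendix A and induction, $b_t\le a_t(\alpha)+o(1)$. In both games, the agents' average total reward is $\sum_tb_t$.

*A deviator earns almost everything.* Fix an agent $i$, a stage $t$ and a live set containing $i$. Let $Z$ count the other live agents with offset $1$, and let $\bar Z$ be its mean under $\pi$ at this stage and state. The count is a sum of independent indicators, so $\mathbb E|Z-\bar Z|\le\sqrt n/2$.

Write $h=h_N+j_t$. Let agent $i$ play offset $1$ if $\bar Z<h$, and offset $\tau_t$ otherwise. In each game of the family, this is a valid counterfactual policy. It can lose under $\Phi$ only if

$$\bar Z<h\le Z+1\qquad\text{or}\qquad Z<h\le\bar Z .$$

At most $|Z-\bar Z|+2$ integers $h$ satisfy one of these conditions. Under the deviation, $j_t$ is still independent of the current live set and of $Z$. So the probability that the first loss occurs at stage $t$ is at most

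$$\frac{\sqrt n/2+2}{J}+\kappa=o(1).$$

Every agent thus has expected best-response value $H-o(1)$. Subtracting $\sum_tb_t$ proves both bounds. □

### B.4 Proofs of Theorem 2.3 and Corollary 2.4

The quantity $\mathcal E$ is nondecreasing in $S$ and nonincreasing in $k$. Prop. 2.5 therefore gives the lower bounds in Thm. 2.3. For the upper bounds, apply Thm. 3.4, let $n\to\infty$, and then let $\alpha_0\uparrow\alpha$. The error term in (3) vanishes when $\log S=o(n)$, and the one in (4) vanishes for every $S$.

For the corollary, if $k/n\to1$, then $\mathcal E(n,k,S)\le\mathcal E(n,k,\max(S,2^n))\to0$. If instead $k\le\alpha n$ along a subsequence for some $0<\alpha<1$, then along it

$$\mathcal E(n,k,S)\ge\mathcal E(n,\lceil\alpha n\rceil,1)\to H(1-p(\alpha))>0 .$$

For $H=1$ and $k=o(n)$, letting $\alpha\downarrow0$ gives the lower bound $1-1/q$. Uniform play attains it, because it earns at least $1/q$ of the best-response reward. □

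## C Proofs for Section 3

### C.1 Proof of Lemma 3.2

*Decomposing the rules.* Put $\beta_i=\min(\gamma_i/2,1/q)$. Write $\gamma_i=\theta_i+(1-\theta_i)2\beta_i$ with $\theta_i\in[0,1]$, taking $\theta_i=0$ when $\gamma_i\le2/q$. Since $p$ is linear on $[2/q,1]$, the rule with share $\gamma_i$ is a mixture. It uses share $1$ with probability $\theta_i$, and share $2\beta_i$ otherwise.

Let $F$ be the random set of agents that take the first option. Each intended rule is also a mixture of maps $g_i:\mathbb Z_q\to\mathbb Z_q$. Condition on $F$ and on these maps, all of which are independent of the intuitions.

*Taking a square root.* In $\mathbb R^q$, let

$$\mathbf u=\mathbf 1/\sqrt q,\qquad\mathbf b_a=\frac{\mathbf e_a-\mathbf 1/q}{\sqrt{1-1/q}} .$$

These are orthogonal unit vectors. The unit vector $\sqrt{1-\beta_i}\,\mathbf u+\sqrt{\beta_i}\,\mathbf b_a$ has entry $\sqrt{p(2\beta_i)}$ at $a$, and its other entries are equal to each other. Its entrywise square is therefore the trembling distribution around $a$. Hence the joint rule is

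$$\pi(\mathbf x\mid\mathbf x')=\prod_{i\in F}\mathbb 1\{x_i=g_i(x_i')\}\cdot\psi(\mathbf x_{-F})^2,\qquad\psi=\bigotimes_{i\notin F}\Big(\sqrt{1-\beta_i}\,\mathbf u+\sqrt{\beta_i}\,\mathbf b_{g_i(x_i')}\Big).$$

Expand $\psi=\sum_I\psi_I$, where $I$ is the set of factors that contribute their $\mathbf b$ term. The vectors $\psi_I$ are orthogonal, and $\psi_I$ depends on $\mathbf x'$ only through $\mathbf x'_I$. Moreover $\|\psi_I\|_2^2=P(\mathbf I=I\mid F)$, where the random set $\mathbf I$ contains each $i\notin F$ independently with probability $\beta_i$.

*Truncating.* Let $\tilde\psi$ be the sum of the $\psi_I$ with $|F|+2|I|\le k$, and define $\tilde\pi$ by using $\tilde\psi$ in place of $\psi$. For every $\mathbf x'$, Cauchy–Schwarz gives

$$\sum_{\mathbf x}|\pi-\tilde\pi|(\mathbf x\mid\mathbf x')\le\|\psi-\tilde\psi\|_2\,\|\psi+\tilde\psi\|_2\le2\sqrt{P\big(|F|+2|\mathbf I|>k\mid F\big)} .\tag{10}$$

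Fix an event $E$ of outcomes. Its probability is $\sum_{\mathbf x',\mathbf x}\rho(\mathbf x')\pi(\mathbf x\mid\mathbf x')\mathsf P(E\mid\mathbf x',\mathbf x)$. In either model, replacing $\pi$ by $\tilde\pi$ changes this by at most (10).

After the replacement, expand the square. There are at most $(4q)^n$ terms, indexed by $(I,I',\mathbf x)$. Each has a coefficient of absolute value at most $1$ that depends on $\mathbf x'$ only through $F\cup I\cup I'$. This set has at most $k$ elements, so each term differs between the two models by at most $D$.

*Averaging.* Unconditionally, $|F|+2|\mathbf I|$ is a sum of $n$ independent variables in $[0,2]$ with means $\gamma_i$. By Hoeffding's inequality, it exceeds $k$ with probability at most $e^{-\Lambda^2/(2n)}$. By Jensen's inequality, the mean of (10) is at most $2e^{-\Lambda^2/(4n)}$. Adding this error once for each model proves the lemma. □

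### C.2 Proof of Proposition 3.3

**Lemma C.1.** *Let $\Gamma$ be a continuous map from pairs $(\sigma,\gamma)$ to share arrays. There is a pair with $\gamma=\Gamma(\sigma,\gamma)$ such that, for $\pi=\sigma^\gamma$, each $\sigma_i$ is a best response to $\pi_{-i}$.*

*Proof.* Against fixed $\pi_{-i}$, agent $i$ faces a finite-horizon Markov decision process on pairs $(s,x_i')$. Multiply its optimal action values at $(t,s,x_i')$ by the probability of $x_i'$ in that stage model. Backward induction expresses these quantities through sums, products and maxima, so they are continuous in $(\sigma,\gamma)$.

The policies supported on their maximizers are best responses. They form a nonempty compact convex set, and this correspondence has a closed graph. Apply Kakutani's theorem to the product of these correspondences with $\Gamma$. □

At such a pair, the gap of $\pi$ is $\max_i\big(W_i^{(\sigma_i,\pi_{-i})}-W_i^\pi\big)$. We choose a different map $\Gamma$ for each bound.

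**Proof of (3).** Put $\eta=\delta^{-1}\sqrt{q\log(2S)/(2n)}$. At $(t,s)$, let $\Delta_i$ be the total variation distance between the next-state laws under $\pi$ and under $(\sigma_i,\pi_{-i})$. Apply Lem. C.1 with

$$\Gamma_{i,t}(s)=\alpha_0+(1-\alpha_0)\min(1,\Delta_i/\eta).$$

At the fixed point, $\Delta_i\ge\eta$ would give share $1$ and hence $\Delta_i=0$. So $\Delta_i<\eta$ everywhere.

*Load.* Fix $(t,s)$, and let $\xi_i$ indicate that agent $i$ does not tremble. These indicators are independent, and $P(\xi_i=1)\ge1/q$. Conditioning on $\xi_i=1$ produces the rule $(\sigma_i,\pi_{-i})$. Superadditivity of mutual information for independent variables and Pinsker's inequality give

$$\log S\ge I(\xi_1,\dots,\xi_n;S_{t+1})\ge\sum_iI(\xi_i;S_{t+1})\ge\frac2q\sum_i\Delta_i^2 .$$

Thus $\sum_i\Delta_i\le\sqrt{nq(\log S)/2}\le\delta n\eta$. The load is at most $\alpha_0n+\delta n=\alpha_1n$.

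*Gap.* The laws of $S_t$ under $\pi$ and under $(\sigma_i,\pi_{-i})$ are within $(t-1)\eta$ in total variation. At a given state, agent $i$ trembles with probability at most $1-p(\alpha_0)$, so its immediate expected rewards differ by at most that amount. Summing over the stages gives (3). □

**Proof of (4).** Write $a_t=a_t(\alpha_0)$, and set

$$c_t=\frac{\alpha_0}{a_{t-1}}<1,\qquad p_t=p(c_t)=\frac{a_t}{a_{t-1}},\qquad M_t=\frac{\alpha_1n}{c_t}.$$

Since $a_{t-1}\ge\alpha_0$, we have $M_t\ge a_{t-1}n+\delta n$.

*Shares.* Given $\sigma$, we define weights $y_{i,t}(s)\in[0,1]$ and shares forward in time, starting from $y_{i,1}\equiv1$. Let

$$\bar y_{i,t}(s)=\frac{M_t\,y_{i,t}(s)}{\max\big(M_t,\sum_jy_{j,t}(s)\big)},\qquad\gamma_{i,t}(s)=c_t\,\bar y_{i,t}(s).$$

The load is at most $c_tM_t=\alpha_1n$. Concavity of $p$ gives $p(\gamma_{i,t})\ge p_t\bar y_{i,t}$.

Realize the trembles with independent uniform variables $V_{i,t}$ on $[0,1]$, so that agent $i$ executes its intended action when $V_{i,t}\le p(\gamma_{i,t}(S_t))$. Define

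$$\xi_{i,t}=\mathbb 1\{V_{i,t}\le p_t\,\bar y_{i,t}(S_t)\},\qquad y_{i,t+1}(s)=P_\pi(\xi_{i,t}=1\mid S_{t+1}=s),$$

with value $0$ at unreachable states. In particular, $\xi_{i,t}=1$ implies that agent $i$ does not tremble at stage $t$. The weights are deterministic functions of the stage and state, so $\pi$ is a product counterfactual profile.

Since $1/q\le p(\gamma_{i,t})\le p_t<1$, every action has positive probability. The reachable states therefore do not depend on $\sigma$, and by induction the shares are continuous in $\sigma$. Take the fixed point given by Lem. C.1.

*The cap is rarely active.* Let $\Sigma_t=\sum_iy_{i,t}(S_t)$ and $\Xi_t=\sum_i\xi_{i,t}$. Then $\Sigma_{t+1}=\mathbb E[\Xi_t\mid S_{t+1}]$. Given $S_t$, the variable $\Xi_t$ is a sum of independent indicators with mean at most $p_t\Sigma_t$. Jensen's inequality yields

$$\mathbb E(\Sigma_{t+1}-a_tn)_+\le\mathbb E(\Xi_t-a_tn)_+\le\frac{\sqrt n}2+\mathbb E(\Sigma_t-a_{t-1}n)_+ .$$

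As $\Sigma_1=n$, Markov's inequality gives

$$P_\pi(\Sigma_t>M_t)\le\epsilon:=\frac{H}{2\delta\sqrt n}.$$

*Gap.* Fix $i$. Under $(\sigma_i,\pi_{-i})$, let $d_t$ be the law of $S_t$, let $\mathsf T_t$ be the state transition matrix, and let $r_t(s)\in[0,1]$ be the expected reward of agent $i$. Put

$$\nu_t(s)=P_\pi(S_t=s)\,y_{i,t}(s),\qquad\bar\nu_t(s)=P_\pi(S_t=s)\,\bar y_{i,t}(s).$$

Then $\nu_1=d_1$ and $\|\nu_t-\bar\nu_t\|_1\le\epsilon$. Given $S_t$ and $\xi_{i,t}=1$, the stage is played according to $(\sigma_i,\pi_{-i})$. Hence $\nu_{t+1}=p_t\,\bar\nu_t\mathsf T_t$. Since $d_{t+1}=d_t\mathsf T_t$, induction gives

$$\|\bar\nu_t-a_{t-1}d_t\|_1\le t\epsilon .$$

Rewards are nonnegative, so

$$\mathbb E_\pi[Y_{i,t}]\ge\mathbb E_\pi[\xi_{i,t}Y_{i,t}]=p_t\langle\bar\nu_t,r_t\rangle\ge a_t\langle d_t,r_t\rangle-t\epsilon .$$

The best response earns $\sum_t\langle d_t,r_t\rangle$, and each term is at most $1$. Its gain is therefore at most $\sum_t(1-a_t)+H^2\epsilon$, which proves (4). □

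### C.3 Proof of Theorem 3.4

Rounding the rewards preserves all values, so we may regard the true outcomes as lying in $\{0,1\}^n\times\mathcal S$.

*Estimation.* Call $(t,s)$ *frequent* if an exploration episode visits it with probability at least $1/(nSq^{nH})$. Any profile gives each trajectory at most $q^{nH}$ times its probability under uniform actions. In the true model, any profile therefore meets an infrequent pair with probability at most $H/n$.

At a frequent pair, each cell $(T,\mathbf x)$ is sampled with probability bounded below independently of the model. There are finitely many cells, and their observations take finitely many values. By Hoeffding's inequality, there is a model-independent $K$ such that, with probability at least $1-1/n$, all these empirical marginals are within $1/(2n(4q)^n)$ of the truth in $\ell_1$.

The true stage model is a candidate in Phase 2. On this event, the fitted marginals at frequent pairs are therefore within $D=1/(n(4q)^n)$ of the true ones.

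*Transfer.* For large $n$, the output profile and all unilateral deviations from it have load at most $\alpha_1n+1\le k-n^{3/4}$. Fix any of these profiles, and couple its runs in the true and fitted models stage by stage. By Lem. 3.2, the two outcome sequences differ with probability at most

$$H\big(4e^{-\sqrt n/4}+1/n\big)+H/n .$$

The values differ by at most $H$ times this quantity. Hence the true gap of the output exceeds its fitted gap by at most

$$2H^2\big(4e^{-\sqrt n/4}+2/n\big).$$

The failure event adds at most $H/n$ to the expectation. Prop. 3.3 bounds the fitted gap, which completes the proof. □
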